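# Exact Convergence Rates of Damped Hybrid Conjugate Gradient Methods under Exact Line Search

Claude

*Autonomous unpublished manuscript*

***Abstract*—Many modified conjugate gradient methods use a coefficient smaller than the Fletcher–Reeves (FR) coefficient. We study the effect of this damping on the rate of convergence, always under exact line search. On a strictly convex quadratic with condition number $\kappa$, let the FR coefficients be multiplied by arbitrary numbers in $[0,1]$ with geometric mean $\omega$. Then the gradient is reduced by a factor $O(\kappa\sqrt k\,\rho^k)$ in $k$ steps, where $(1+\rho)(1+\omega\rho)=\kappa(1-\rho)(1-\omega\rho)$. For a constant multiplier in $(0,1)$, $\rho$ is the exact rate whenever both extreme eigenvalues occur in the initial gradient. For a family of damped hybrid methods on $C^2$ functions, every infinite run that converges to a minimizer with positive definite Hessian is either superlinear or has an explicit limiting ratio, determined by two Hessian eigenvalues. The family has members whose worst-case local complexity has order exactly $\kappa^{1/2}$, $\kappa^{2/3}$ and $\kappa$. In contrast, the worst-case local complexity of the spectral and hybrid MMSIS methods has order at least $\kappa$, whatever constant positive multiplier is used.**

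***Index Terms*—Hybrid conjugate gradient method, exact line search, rate of convergence, condition number, Akaike's theorem.**

## I. Introduction

Consider the unconstrained problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is continuously differentiable. With $g_k=\nabla f(x_k)$, a conjugate gradient method takes the steps
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2}$$
Throughout this paper the line search is exact, so $\alpha_k>0$ and
$$g_{k+1}^Td_k=0.\tag{3}$$
The Fletcher–Reeves [2], Polak–Ribière–Polyak [3] and Hu–Storey [4] coefficients are
$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2},\qquad \beta_k^{HuS}=\max\{0,\min\{\beta_k^{PRP},\beta_k^{FR}\}\}.$$

Later formulas change the denominator or insert a multiplier. The RMIL coefficient [5] is $g_k^T(g_k-g_{k-1})/\|d_{k-1}\|^2$. Malik et al. [1] use
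$$\beta_k^{MMSIS}=\frac{\max\left\{0,\ \|g_k\|^2-\left(1+\frac{\|g_k\|}{\|g_{k-1}\|}\right)|g_k^Tg_{k-1}|\right\}}{\|d_{k-1}\|^2},$$
$$\beta_k^{HMMSIS}=\max\{0,\mu\min\{\beta_k^{PRP},\beta_k^{MMSIS}\}\},$$
with $\mu=6$. Under (3), their spectral method SpMMSIS is (2) with $\beta_k^{MMSIS}$. They study global convergence and compare efficiency by experiment. This leaves open how a multiplier, or a change of denominator, affects the speed of the method.

Two rates are classical on a quadratic with condition number $\kappa$ [6]. For $\beta_k=0$ the worst-case factor is $(\kappa-1)/(\kappa+1)$, and for $\beta_k=\beta_k^{FR}$ it is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Every choice between these coefficients is globally convergent [7], but such a choice generally destroys the Krylov optimality behind the second bound.

The available rate analysis on strongly convex functions treats $d_k$ as an inexact gradient. If the sine of the angle between $d_k$ and $-g_k$ is at most $s$, then $\kappa$ is replaced by $\kappa(1+s)/(1-s)$ in the steepest descent bound [8]. Das Gupta et al. [9] obtain their FR and PRP bounds in this way, and point out that this approach cannot show an improvement over steepest descent. Faster rates are known when the method is restarted every $n$ steps [10] or combined with accelerated gradient steps [11]. Without restarts, the classical method may converge only linearly [12], [13].

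Exact asymptotic behavior is understood in fewer cases. Akaike [14] proved that steepest descent on a quadratic ends in a two-dimensional zigzag, whose rate depends on the starting point. Forsythe [15] conjectured an analogous alternation for periodically restarted conjugate gradients. Colbrook, Stepaniants and Townsend [16] recently proved this for restart length two.

This paper proves three results.

1. On quadratics, one bound covers every sequence $0\le\beta_k\le\beta_k^{FR}$ and interpolates between the two classical factors (Theorem 1). For a constant multiplier in $(0,1)$ its factor is attained on every quadratic with $\kappa>1$, from almost every starting point (Theorem 3).
2. A family of damped HuS methods obeys a theorem of Akaike's type on $C^2$ functions, at minimizers with positive definite Hessian (Theorem 2). Only finitely many rates can occur. If $s$ is the limiting sine of the angle, the rate is the steepest descent factor with $\kappa$ replaced by $\kappa'(1-s)/(1+s)$, where $\kappa'\le\kappa$ is a ratio of eigenvalues. Thus the angle enters in the opposite way to [8].
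3. The estimate used for global convergence in [1] limits the worst-case local gain over steepest descent to a constant. This holds for the class of continuous formulas defined in Section V, and we find the best constant (Theorem 4).

Section II introduces the new coefficient. Sections III and IV contain the rate analysis. Section V gives the lower bounds and compares the methods, and Section VI concludes.

## II. New Coefficient and Rate Equation

Let $\theta_k$ be the angle between $d_k$ and $-g_k$, and put
$$\omega_k=\beta_k/\beta_k^{FR},\qquad r_k=\|g_{k+1}\|/\|g_k\|,\qquad t_k=\tan\theta_k .$$
For nonnegative coefficients, (2) and (3) give $g_k^Td_k=-\|g_k\|^2$ and
$$\cos\theta_k=\frac{\|g_k\|}{\|d_k\|},\qquad \sin\theta_{k+1}=\frac{\beta_{k+1}\|d_k\|}{\|d_{k+1}\|},\qquad t_{k+1}=\frac{\omega_{k+1}r_k}{\cos\theta_k}.\tag{4}$$

A *damping function* is a nondecreasing, convex, continuously differentiable function $\varphi:[0,1)\to(0,1)$. We consider the coefficient
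$$\beta_k=\varphi(\sin\theta_{k-1})\,\beta_k^{HuS}.\tag{5}$$
A constant $\varphi$ is a fixed multiplier. The choice $\varphi(s)=1-\tau+\tau s^2$, with $0<\tau<1$, gives
$$\beta_k=\left(1-\tau\frac{\|g_{k-1}\|^2}{\|d_{k-1}\|^2}\right)\beta_k^{HuS}.\tag{6}$$

**Algorithm 1.** *(Damped hybrid method)*

Step 1. Choose $x_0$ and a damping function $\varphi$. Set $k=0$.

Step 2. Stop if $g_k=0$.

Step 3. Form $d_k$ by (2), using (5) when $k\ge1$.

Step 4. Find $\alpha_k$ by exact line search and form $x_{k+1}$.

Step 5. Increase $k$ by one and return to Step 2.

All our rates are expressed through
$$H(r,s)=\frac{(1+r)(1+s)}{(1-r)(1-s)},\qquad 0\le r,s<1.$$
For $\kappa>1$ and $\omega\in[0,1]$, let $\rho(\kappa,\omega)\in(0,1)$ be the root of $H(\rho,\omega\rho)=\kappa$. Then
$$\rho(\kappa,0)=\frac{\kappa-1}{\kappa+1},\qquad \rho(\kappa,1)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Since $1\le\kappa(1-\rho)(1-\omega\rho)\le4$, the quantity $1/(1-\rho)$ has order $\sqrt\kappa+(1-\omega)\kappa$.

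**Lemma 1.** *For a damping function $\varphi$ and $\kappa>1$, the system*
$$H(r,s)=\kappa,\qquad s=r\varphi(s)\tag{7}$$
*has exactly one solution in $(0,1)^2$. Its component $r=:\rho_\varphi(\kappa)$ increases with $\kappa$, and $u/\varphi(u)$ is increasing for $0\le u\le s$.*

*Proof:* The convex function $\varphi(u)-u$ is positive at $0$ and has a nonpositive limit at $1$. Hence it is positive exactly on an interval $[0,s_\infty)$, and $\varphi'<1$ there. On this interval $\varphi-u\varphi'>0$, so $u/\varphi(u)$ increases from $0$ to $1$. Therefore $H(u/\varphi(u),u)$ increases from $1$ to $\infty$. ■

Equation (7) comes from the following planar sequence, which we call the *zigzag* $(r,s)$:
$$g_k=r^k\left(\sqrt{1-s},\,(-1)^k\sqrt{1+s}\right),\qquad d_k=-r^k\left(\frac1{\sqrt{1-s}},\,\frac{(-1)^k}{\sqrt{1+s}}\right).\tag{8}$$
Direct substitution shows that it satisfies (3) and $d_k=-g_k+rs\,d_{k-1}$. It also satisfies $g_{k+1}=g_k+\alpha Ad_k$ when
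$$\alpha A=\operatorname{diag}\big((1-r)(1-s),\,(1+r)(1+s)\big).\tag{9}$$
Here $r_k=r$, $\sin\theta_k=s$ and $g_{k+1}^Tg_k=-rs\|g_k\|^2$. The zigzag is an orbit of Polyak's heavy-ball iteration [17] on which the constant step happens to be exact.

## III. Rate Analysis for All Coefficients between Zero and FR

In this section $f$ is a quadratic whose Hessian $A$ has its spectrum in $[m,M]$, with $m>0$ and $\kappa=M/m>1$. The numbers $\omega_k\in[0,1]$ are arbitrary and may depend on the run. This covers Algorithm 1 and SpMMSIS.

While $g_k\ne0$, put $G_k=\|g_k\|^2$, $p_k=d_k/G_k$ and $a_k=\alpha_kG_k$. Then
$$p_k=\omega_kp_{k-1}-g_k/G_k,\qquad g_{k+1}=g_k+a_kAp_k,\qquad g_k^Tp_k=-1,\qquad g_{k+1}^Tp_k=0,$$
where $p_{-1}=0$. For $\lambda\in(0,m)\cup(M,\infty)$, let $N=(I-A/\lambda)^{-1}$ and define
$$X_k=g_k^TNg_k,\qquad Y_k=p_k^T(N-I)p_k,\qquad w_k=-g_k^TNp_k,\qquad u_k=-g_{k+1}^TNp_k,$$
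$$\Phi_k=w_k(w_k-1)-X_kY_k.$$
Resolvent expressions of this type occur as first integrals of discrete integrable systems [18]. The undamped method conserves $\Phi_k=0$. We show that damping cannot make it negative.

**Lemma 2.** *We have $\Phi_0=0$ and*
$$\Phi_{k+1}=\omega_{k+1}^2\Phi_k-\omega_{k+1}(1-\omega_{k+1})u_k.\tag{10}$$
*Moreover, $\Phi_k\ge0$ and $u_k\le0$. Finally, $w_k<0$ for $\lambda<m$, and $w_k>1$ for $\lambda>M$.*

*Proof:* Since $AN=\lambda(N-I)$, the gradient update gives
$$u_k=w_k-\lambda a_kY_k,\qquad X_{k+1}=X_k-\lambda a_k(w_k+u_k-1).\tag{11}$$
Thus $(X_k-X_{k+1})Y_k=(w_k-u_k)(w_k+u_k-1)$, which means
$$\Phi_k=u_k(u_k-1)-X_{k+1}Y_k.\tag{12}$$
Write $\omega,X,G$ for the quantities with index $k+1$. The direction update gives
$$w_{k+1}=\omega u_k+\frac XG,\qquad Y_{k+1}=\omega^2Y_k+\frac{2\omega u_k}G+\frac{X-G}{G^2}.\tag{13}$$
Hence $\Phi_{k+1}=\omega^2(u_k^2-XY_k)-\omega u_k$, and (10) follows from (12). The same calculation with $p_{-1}=0$ gives $\Phi_0=0$.

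The matrices $N$ and $N-I$ are both negative definite for $\lambda<m$, and both positive definite for $\lambda>M$. So $X_kY_k>0$ and $X_{k+1}Y_k\ge0$.

Suppose that $\Phi_k\ge0$ on both intervals. Then $w_k\notin[0,1]$ and $u_k\notin(0,1)$ there. The pair $(w_k,u_k)$ is continuous in $\lambda$. It tends to $(0,0)$ as $\lambda\to0$, and to $(1,0)$ as $\lambda\to\infty$. This proves the assertions on $w_k$ and $u_k$. Now (10) gives $\Phi_{k+1}\ge0$, which completes the induction. ■

Next define
$$q_k=1-\frac{\lambda a_kw_k}{X_k},\qquad b_k=1-\frac{X_k}{G_kw_k},$$
so that $b_0=0$ and
$$\lambda\alpha_k=(1-q_k)(1-b_k).\tag{14}$$

**Lemma 3.** *For $\lambda<m$ we have $0<q_k<1$ and $0\le b_k<1$. For $\lambda>M$ we have $q_k<0$ and $b_k\le0$. In both cases, if $g_{k+1}\neq0$, then*
$$q_k^2\ge\frac{X_{k+1}}{X_k},\qquad q_kb_{k+1}\ge\beta_{k+1}\frac{1-b_{k+1}}{1-b_k}.\tag{15}$$

*Proof:* Since $X_kw_k>0$, we have $q_k,b_k<1$. By (13), $b_{k+1}=\omega_{k+1}u_k/w_{k+1}$, so Lemma 2 gives the signs of the $b_k$.

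Drop the index $k$, and put $\ell=\lambda a_k/X_k$ and $\eta=X_{k+1}/X_k\ge0$. By (11),
$$q=1-\ell w,\qquad \eta=1-\ell(w+u-1),\qquad \ell\Phi=\ell w(w-1)-w+u.$$
Expansion yields
$$q=\eta-\ell(1-u),\qquad q(1-w)=1-u+\ell\Phi,$$
$$q^2-\eta=\ell^2\Phi-\ell q,\qquad qu-\eta w=\ell\Phi .$$
If $\lambda<m$, then $\ell<0$ and the first identity gives $q>0$. If $\lambda>M$, then $\ell>0$ and the second gives $q<0$. In both cases $\ell q<0$, so the third gives $q^2\ge\eta$.

Since $\ell/w>0$, the fourth gives $qu/w\ge\eta$. Multiplying by $\omega_{k+1}w_k/w_{k+1}\ge0$ and using $X_j/w_j=G_j(1-b_j)$ proves the second inequality in (15). ■

Letting $\lambda\downarrow M$ in (14), we obtain
$$\frac m{\cos^2\theta_k}\le\frac{d_k^TAd_k}{G_k}=\frac1{\alpha_k}\le M.\tag{16}$$

**Theorem 1.** *Apply (2) with exact line search to a quadratic as above, with $\beta_j=\omega_j\beta_j^{FR}$ and $0\le\omega_j\le1$. If $k\ge1$ and $g_k\neq0$, then*
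$$\|g_k\|\le e^3\kappa\sqrt{k+1}\;\rho(\kappa,\bar\omega)^k\,\|g_0\|,\qquad \bar\omega=(\omega_1\cdots\omega_k)^{1/k}.$$

*Proof:* Put $\lambda_1=m\kappa^{-1/k}$ and $\lambda_2=M\kappa^{1/k}$, and define $\xi>0$ by
$$\|g_k\|=\kappa\sqrt{k+1}\,\xi^k\|g_0\|.$$
For either value of $\lambda$, the condition number of $N$ is at most $\sum_{j=0}^k\kappa^{j/k}\le(k+1)\kappa$. Also $1-b_k\ge\kappa^{-2}$. This is clear at $\lambda_2$, and at $\lambda_1$ it follows from $1-b_k\ge\lambda_1\alpha_k\ge\lambda_1/M$.

Let $\bar q$ and $\bar b$ be the geometric means of $|q_0|,\dots,|q_{k-1}|$ and of $|b_1|,\dots,|b_k|$. Multiplying the inequalities (15) gives, for either value of $\lambda$,
$$\bar q\ge\xi,\qquad \bar q\,\bar b\ge\bar\omega\xi^2.$$
In particular $\xi<1$. The function $x+\bar\omega\xi^2/x$ is nondecreasing for $x\ge\xi$. Therefore
$$(1-\bar q)(1-\bar b)\le(1-\xi)(1-\bar\omega\xi)\quad\text{at }\lambda_1,$$
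$$(1+\bar q)(1+\bar b)\ge(1+\xi)(1+\bar\omega\xi)\quad\text{at }\lambda_2.$$

The geometric mean is superadditive. Hence, if numbers $x_j\ge0$ have geometric mean $\bar x$, the numbers $1+x_j$ have geometric mean at least $1+\bar x$. If also $x_j\le1$, the numbers $1-x_j$ have geometric mean at most $1-\bar x$.

Divide (14) at $\lambda_2$ by (14) at $\lambda_1$, and multiply over the indices $0,\dots,k$. The factor containing $q_k$ exceeds one and may be discarded. We get
$$H(\xi,\bar\omega\xi)^k\le(\lambda_2/\lambda_1)^{k+1}=\kappa^{k\gamma},\qquad \gamma=(1+1/k)(1+2/k).$$
The function $\log\frac{1+x}{1-x}$ is convex on $[0,1)$ and vanishes at $0$. Thus $\hat r=\xi/\gamma$ satisfies
$$H(\hat r,\bar\omega\hat r)\le\kappa,\qquad \|g_k\|\le e^3\kappa\sqrt{k+1}\,\hat r^k\|g_0\|,\tag{17}$$
where we used $\gamma^k\le e^3$. The first inequality says that $\hat r\le\rho(\kappa,\bar\omega)$. ■

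## IV. Exact Rate of the New Hybrid Method

Suppose that the initial level set is bounded and the gradient is Lipschitz continuous near it. Since $0\le\beta_k\le\beta_k^{FR}$, Algorithm 1 then satisfies $\liminf\|g_k\|=0$ by the standard argument [7]. In particular, it converges from every starting point on a strongly convex $C^2$ function. To find its rate we follow Akaike's strategy [14] of exhibiting a monotone quantity.

Put
$$\sigma_k=-\frac{g_{k+1}^Tg_k}{\alpha_k\|g_k\|^2},\qquad\text{so that}\qquad\beta^{PRP}_{k+1}=r_k^2+\alpha_k\sigma_k.\tag{18}$$

**Lemma 4.** *Suppose that $g_{j+1}-g_j=\alpha_jA_jd_j$ with symmetric $A_j$, for $j=k,k+1$. Then*
$$\sigma_{k+1}=\omega_{k+1}\sigma_k+\frac{(1-\omega_{k+1})\beta_{k+1}}{\alpha_k}-\omega_{k+1}\frac{d_k^T(A_{k+1}-A_k)d_{k+1}}{\|g_k\|^2}.\tag{19}$$

*Proof:* By (2) and (3),
$$g_{k+2}^Tg_{k+1}=\beta_{k+1}g_{k+2}^Td_k=\beta_{k+1}\alpha_{k+1}d_k^TA_{k+1}d_{k+1}.$$
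So $\sigma_{k+1}=-\omega_{k+1}d_k^TA_{k+1}d_{k+1}/\|g_k\|^2$. On the other hand, $g_k^Td_k=-\|g_k\|^2$ gives
$$\alpha_kd_k^TA_kd_{k+1}=(g_{k+1}-g_k)^Td_{k+1}=g_{k+1}^Tg_k-(1-\omega_{k+1})\|g_{k+1}\|^2.$$
Combining these formulas proves (19). ■

Fix a positive definite matrix $A$. A *state* is a pair $z=(g,d)$ with $\|g\|=1$ and $g^Td=-1$. It has an angle $\theta$ and $t=\tan\theta$. An exact step on the quadratic with Hessian $A$ defines the continuous functions
$$\alpha=\frac1{d^TAd},\qquad g^+=g+\alpha Ad,\qquad r=\|g^+\|,\qquad\sigma=-\frac{g^Tg^+}\alpha .$$
The vector $g^+$ is orthogonal to $d$, and the part of $g$ orthogonal to $d$ has length $\sin\theta$. Hence
$$\sigma\le r\sin\theta/\alpha.\tag{20}$$
When $\sigma>0$, equality forces $g^+\in\operatorname{span}\{g,d\}$.

Write $h(t)=\varphi(t/\sqrt{1+t^2})$, and define
$$W(t)=\exp\int_1^t\frac{1-h(u)}u\,du,\qquad V(z)=\frac{\max\{\sigma,0\}}{W(t)},$$
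with $V=0$ when $t=0$. Since $h\ge\varphi(0)>0$, we have $t/W(t)\to0$ as $t\to0$. By (20), $V$ is therefore continuous.

If $V(z)>0$, then $r>0$ and the PRP coefficient exceeds the FR coefficient. On this open set, the normalized iteration of Algorithm 1 is the continuous map
$$Tz=\frac1r\big(g^+,\,-g^++h(t)r^2d\big).$$

**Lemma 5.** *If $V(z)>0$, then $V(Tz)\ge V(z)$. If also $V(T^2z)=V(z)$, then the orbit of $z$ is, up to scale, a zigzag (8) in an invariant plane of $A$. Its parameters solve (7) with $\kappa$ equal to the ratio of the eigenvalues in that plane. The function $V$ takes only finitely many values at such states.*

*Proof:* We have $t^2W''/W=-h(1-h)-th'<0$, so $W$ is strictly concave. Let $\sigma^+$ and $t^+$ belong to $Tz$, and let $h=h(t)$. By (19), (20) and (4),
$$\frac{\sigma^+}\sigma=h+(1-h)\frac{hr^2}{\alpha\sigma}\ \ge\ h+(1-h)\frac{t^+}t=\frac{W(t)+W'(t)(t^+-t)}{W(t)}\ \ge\ \frac{W(t^+)}{W(t)}.$$
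Thus $V(Tz)\ge V(z)$. Equality requires both equality in (20) and $t^+=t$.

Suppose that equality holds for two consecutive steps, and number their unnormalized vectors from zero. Put $s=\sin\theta_0$. By (4), both steps have $r=s/\varphi(s)$. They have the same $\sigma$, and hence the same $\alpha=rs/\sigma$. The vectors $g_1,d_1,g_2$ lie in the plane spanned by $g_0,d_0$.

After scaling, choose orthonormal coordinates in this plane in which $g_0,d_0$ are given by (8). The vector $g_1$ is determined by its length, by $g_1^Td_0=0$ and by $g_1^Tg_0<0$. So it agrees with (8), and the same then holds for $d_1$ and $g_2$.

As $d_0,d_1$ span the plane, the relations $\alpha Ad_j=g_{j+1}-g_j$ show that the plane is invariant and that (9) holds on it. Positive definiteness gives $r<1$. By Lemma 1, the two eigenvalues determine $r,s,\alpha$, and hence $V(z)$. ■

**Theorem 2.** *Let an infinite run of Algorithm 1 converge to a minimizer $x^*$. Suppose that $f$ is $C^2$ near $x^*$ and that $A=\nabla^2f(x^*)$ is positive definite. Then either $\|g_{k+1}\|/\|g_k\|\to0$, or there are eigenvalues $\lambda_-<\lambda_+$ of $A$ such that*
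$$\frac{\|g_{k+1}\|}{\|g_k\|}\to r,\qquad \sin\theta_k\to s,\qquad\beta_k\to rs,\qquad\alpha_k\to\frac{(1+r)(1+s)}{\lambda_+},$$
*where $(r,s)$ solves (7) with $\kappa=\lambda_+/\lambda_-$. In the second case, the squared lengths of the projections of $g_k/\|g_k\|$ on the eigenspaces of $\lambda_-$ and $\lambda_+$ tend to $(1-s)/2$ and $(1+s)/2$.*

*Proof:* Let $m$ and $M$ be the extreme eigenvalues of $A$. For large $k$ we have $g_{k+1}-g_k=\alpha_kA_kd_k$, where the mean Hessians $A_k$ tend to $A$ and have their spectra in $[m/2,2M]$. Since $\alpha_k=\|g_k\|^2/(d_k^TA_kd_k)$,
$$\|g_{k+1}-g_k\|\le\frac{4M}m\|g_k\|\cos\theta_k.$$
Hence $r_k$ is bounded. The inequality $\beta_{k+1}\le|\beta^{PRP}_{k+1}|$ gives $t_{k+1}\le4M/m$. Consequently the states $z_k=(g_k,d_k)/\|g_k\|$ are bounded, the $\alpha_k$ lie in a compact subset of $(0,\infty)$, and $\sup_k\omega_k<1$.

The last term of (19) tends to zero, so $\sigma_{k+1}\ge\omega_{k+1}\sigma_k-o(1)$. It follows that $\liminf\sigma_k\ge0$. By (18) and (5),
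$$\beta_{k+1}=\varphi(\sin\theta_k)r_k^2+o(1).\tag{21}$$

Put $v_k=V(z_k)$. If $z_k\to z$ along a subsequence and $V(z)>0$, then $z_{k+1}\to Tz$ and $z_{k+2}\to T^2z$ along that subsequence. Lemma 5 and compactness therefore give
$$v_{k+1}\ge v_k-o(1).\tag{22}$$

We claim that $v_k$ converges. If not, choose $c$ strictly between its lower and upper limits, and outside the finite set of values in Lemma 5. For large $k$, the inequality $v_k\ge c$ implies $v_{k+2}\ge c$. Indeed, otherwise some cluster point would satisfy $V(z)\ge c\ge V(T^2z)$, and $c$ would belong to that finite set. So $v_k\ge c$ for all large $k$ of one parity. By (22), $\liminf v_k\ge c$, which is a contradiction.

There are now two cases.

- Case 1. Suppose that $v_k\to0$. Since $\sigma_k-\sigma(z_k)\to0$ and $\liminf\sigma_k\ge0$, we get $\sigma_k\to0$. Then (19) gives $\beta_k\to0$, and (21) gives $r_k\to0$.
- Case 2. Suppose that $v_k$ has a positive limit. Every cluster point satisfies $V(T^2z)=V(z)$, so it is a zigzag state. Hence the bounded sequence $(\alpha_k,t_k)$ has finitely many cluster values, and its successive differences tend to zero. It therefore converges. All cluster points have the same $\alpha,r,s$, and the assertions follow from (8) and (9). ■

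On a quadratic, the two eigenvalues can be identified for every starting point.

**Theorem 3.** *Let $f$ be a strictly convex quadratic with Hessian $A$. Let $m$ and $M$ be the least and greatest eigenvalues on whose eigenspaces $g_0$ has a nonzero projection, and suppose that $m<M$. Then Algorithm 1 does not terminate, it uses $\beta_k=\varphi(\sin\theta_{k-1})\beta_k^{FR}$ at every step, and*
$$\lim_{k\to\infty}\frac{\|g_{k+1}\|}{\|g_k\|}=\rho_\varphi(M/m).$$
*In particular, for every constant $\omega\in(0,1)$, the method $\beta_k=\omega\beta_k^{FR}$ has the limiting ratio $\rho(M/m,\omega)$.*

*Proof:* Restrict $A$ to the Krylov space of $g_0$. Its eigenvalues are then simple and lie in $[m,M]$.

We have $\sigma_0=0$ and $g_1\ne0$. If $\sigma_k\ge0$ and $g_{k+1}\ne0$, then (18) gives $\omega_{k+1}=\varphi(\sin\theta_k)$, and (19) gives $\sigma_{k+1}>0$. In particular $g_{k+2}\ne0$. So the run is infinite, and it converges by Theorem 1. Lemma 5 gives $v_k\ge v_1>0$, so Case 2 of the preceding proof applies. It remains to show that $\lambda_-=m$ and $\lambda_+=M$.

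Let $\lambda_i$ be $m$ or $M$, and let the subscript $i$ denote the coordinate along its unit eigenvector. In the notation of Section III, put $N_i=\lambda/(\lambda-\lambda_i)$ and write
$$w_k=-N_ig_{k,i}p_{k,i}+w^\circ,\qquad X_k=N_ig_{k,i}^2+X^\circ,\qquad Y_k=N_ip_{k,i}^2+Y^\circ .$$
For $\lambda$ near $\lambda_i$, the remainders are bounded by constant multiples of $\|g_k\|\|p_k\|$, $\|g_k\|^2$ and $\|p_k\|^2$, respectively. The terms in $N_i^2$ cancel in $\Phi_k$, and the coefficient of $N_i$ is
$$g_{k,i}p_{k,i}(1-2w^\circ)-g_{k,i}^2Y^\circ-p_{k,i}^2X^\circ .$$
Let $I_k$ be the limit of $\Phi_k/|N_i|$ as $\lambda\to\lambda_i$ from outside $[m,M]$. By (16), $\|g_k\|\|p_k\|=1/\cos\theta_k$ is bounded. Therefore
$$0\le I_k\le C\,\frac{g_{k,i}^2+d_{k,i}^2}{\|g_k\|^2}$$
with $C$ independent of $k$.

Lemma 2 gives $I_{k+1}\ge\omega_{k+1}^2I_k$ and $I_1=\omega_1(1-\omega_1)|g_{1,i}p_{0,i}|$. The last number is positive, because $m<1/\alpha_0<M$. Since $\omega_k\to s/r$ and $\|g_k\|^{1/k}\to r$, the vectors $y_k=(g_{k,i},d_{k,i})$ satisfy
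$$s\le\liminf\|y_k\|^{1/k}\le\limsup\|y_k\|^{1/k}\le r.\tag{23}$$

We use Perron's theorem in the following form [19]. If $y_{k+1}=B_ky_k$ and $B_k\to B$, then either $y_k$ is eventually zero, or $\|y_k\|^{1/k}$ converges to the modulus of an eigenvalue of $B$.

Here, with $\alpha=\lim\alpha_k$, the characteristic polynomial of $B$ is
$$\zeta^2-(1+rs-\alpha\lambda_i)\zeta+rs.$$
If $\lambda_i\notin[\lambda_-,\lambda_+]$, then $|1+rs-\alpha\lambda_i|>r+s$ by (9). One root then has modulus greater than $r$, and the other has modulus less than $s$. This contradicts (23). ■

Thus the factor in Theorem 1 cannot be improved for any $\omega\in(0,1)$. Arbitrarily slight constant damping removes finite termination. Unlike the rate of steepest descent, the resulting rate does not depend on the sizes of the nonzero initial components.

For the coefficient (6), the rate also holds as a bound at every iteration, uniformly in the dimension.

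**Corollary 1.** *On a quadratic with condition number $\kappa>1$, the method (6) satisfies*
$$\|g_k\|\le\frac{e^3\kappa\sqrt{k+1}}{1-\tau}\,\rho_\varphi(\kappa)^k\|g_0\|.$$

*Proof:* We may assume that $k\geq1$ and $g_k\ne0$. Take $\hat r$ from (17), put $\hat s=\bar\omega\hat r$, and let $(r,s)$ solve (7). By (4) and (16),
$$\prod_{j=1}^k\sin\theta_j=\bar\omega^k\frac{\|g_k\|}{\|g_0\|}\cos\theta_k\ge\hat s^k .$$
Superadditivity of the geometric mean, applied to $\varphi(u)=1-\tau+\tau u^2$, now gives
$$\bar\omega^k=\prod_{j=0}^{k-1}\varphi(\sin\theta_j)\ge(1-\tau)\prod_{j=1}^{k}\varphi(\sin\theta_j)\ge(1-\tau)\varphi(\hat s)^k.$$
If $\hat s\ge s$, then (17) gives $\hat r\le r$. Otherwise, Lemma 1 gives $(1-\tau)\hat r^k\le(\hat s/\varphi(\hat s))^k\le r^k$. In both cases the result follows from (17). ■

## V. Lower Bounds and Comparison of the Methods

Call a formula $\beta_k=\mathcal B(g_k,g_{k-1},d_{k-1})$ *regular* if it has the following properties on triples of nonzero vectors with $g_k^Td_{k-1}=0$ and $g_{k-1}^Td_{k-1}=-\|g_{k-1}\|^2$.

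- It is continuous, depends only on inner products, and is unchanged when the three vectors are scaled together.
- There is a constant $c_0>0$ such that $\mathcal B=c_0\beta_k^{FR}$ whenever $d_{k-1}=-g_{k-1}$.

The named coefficients of Section I are regular for every $\mu>0$, and so is (5).

Let $R(\mathcal B,\kappa)$ be the supremum of $\limsup\|g_k\|^{1/k}$. The supremum is over all dimensions, all $C^2$ functions, and all runs converging to a minimizer whose Hessian is positive definite with condition number at most $\kappa$. Define
$$E(\mathcal B,\kappa)=\frac{1+R(\mathcal B,\kappa)}{1-R(\mathcal B,\kappa)}\in[1,\infty].$$
When $E$ is large, reducing the gradient by a factor $e$ asymptotically takes about $E/2$ iterations in the worst case. This is our measure of worst-case local complexity. Steepest descent has $E=\kappa$. By Theorems 2 and 3, Algorithm 1 has $R=\rho_\varphi(\kappa)$.

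As in [12], [13], the lower bounds use runs that enter a quadratic region with a direction other than the negative gradient.

**Lemma 6.** *Let $\mathcal B$ be regular and let $Q$ be a strictly convex quadratic. Consider a run on $Q$ with exact line searches, whose first direction satisfies only $g_0^Td_0=-\|g_0\|^2$. Suppose that $\beta_1>0$ and that the later coefficients are given by $\mathcal B$. Then the same points form a run of (2), with formula $\mathcal B$, on a $C^\infty$ function that equals $Q$ on $\{Q\le Q(x_1)\}$.*

*Proof:* Put $\nu=c_0\|g_1\|^2/(\beta_1\|d_0\|^2)$ and $c=\nu\|d_0\|^2/\|g_0\|^2$. The vector $v=-\nu d_0-cg_0$ is orthogonal to $d_0$.

Choose a smooth $\psi$ with $\psi'>0$, equal to the identity up to $Q(x_1)$, and with $\psi'(Q(x_0))=c$. Set
$$f(x)=\psi(Q(x))+\chi(x)\,v^T(x-x_0),$$
where $0\le\chi\le1$ is a smooth cutoff equal to one near $x_0$. If its support is small, then $f=Q$ on $\{Q\le Q(x_1)\}$, and $f>Q(x_1)$ elsewhere.

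The first direction for $f$ is $\nu d_0$. The added term vanishes on the first search line, so the first step reaches $x_1$. By the choice of $\nu$, the next direction is $-g_1+\beta_1d_0$. From then on the two runs agree. ■

**Theorem 4.** *Let $\mathcal B$ be regular and $\kappa>1$.*

*(a) Suppose that, for some $K>1$, its directions satisfy*
$$\frac{\|d_k\|^2}{\|g_k\|^4}\le K\max_{j\le k}\frac1{\|g_j\|^2}\tag{24}$$
*for every sequence of nonzero vectors $g_j$ obeying (3). Then*
$$E(\mathcal B,\kappa)\ge\frac{\kappa}{(\sqrt K+\sqrt{K-1})^2}.$$
*Algorithm 1 with $\varphi\equiv\sqrt{1-1/K}$ satisfies (24), and attains this bound asymptotically as $\kappa\to\infty$.*

*(b) We have $E\ge\kappa/2$ for SpMMSIS, $E\ge\kappa/3$ for HMMSIS with any constant $\mu>0$, and $E\ge\kappa/8$ for RMIL.*

*(c) If $\mathcal B\le\beta_k^{FR}$, then $E\ge\sqrt\kappa$.*

*(d) If $\mathcal B=\beta_k^{FR}$ whenever $g_k^Tg_{k-1}=0$, then $E\ge\kappa/2$.*

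Any bound $|\beta_k|\le\mu\|g_k\|^2/\|d_{k-1}\|^2$ implies (24) with $K=1+\mu^2$. Indeed, $\|d_k\|^2=\|g_k\|^2+\beta_k^2\|d_{k-1}\|^2$ and $\|d_{k-1}\|\ge\|g_{k-1}\|$. This is the estimate that appears in [1] with $K=37$.

*Proof:* For $0\le s<(\kappa-1)/(\kappa+1)$, let $r(s)$ solve $H(r,s)=\kappa$. Let $D(s)$ be the value of $\mathcal B$ on the zigzag $(r(s),s)$, minus $r(s)s$. Then $D$ is continuous and $D(0)>0$.

If $D(s_*)\le0$, then $D$ has a zero in $(0,s_*]$. The corresponding zigzag is a run of the method by Lemma 6. Hence
$$D(s_*)\le0\quad\Longrightarrow\quad E\ge\kappa\,\frac{1-s_*}{1+s_*}.\tag{25}$$
The last inequality is trivial when $s_*\ge(\kappa-1)/(\kappa+1)$, so we ignore that case below.

(a) Put $s_*=\sqrt{1-1/K}$, and suppose that $D\ge\delta>0$ on $[0,s_*]$. Start with $d_0=-g_0$. As long as $s_j=\sin\theta_j\le s_*$, choose $g_{j+1}$ so that $(g_{j+1},g_j,d_j)$ is similar to a triple from the zigzag $(r(s_j),s_j)$. The gradient norms then decrease, and (4) gives
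$$t_{j+1}=t_j+\frac{D(s_j)}{r(s_j)\cos\theta_j}\ge t_j+\delta.$$
Eventually $s_j>s_*$, that is, $\|d_j\|^2>K\|g_j\|^2$. This contradicts (24). So $D\le0$ somewhere on $[0,s_*]$, and (25) gives the bound.

For $\varphi\equiv s_*$ we have $\|p_k\|^2\le s_*^2\|p_{k-1}\|^2+\|g_k\|^{-2}$, which implies (24). By (7), $E/\kappa\to(1-s_*)/(1+s_*)$.

(b) On the zigzag,
$$\beta^{MMSIS}=r(1-s^2)\max\{0,r-(1+r)s\},\qquad\beta^{RMIL}=r(r+s)(1-s^2).$$
Thus $D(1/3)\le0$ for SpMMSIS, $D(1/2)<0$ for HMMSIS, and $D(7/9)<0$ for RMIL. Apply (25).

(c) At $s_*=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ we have $r(s_*)=s_*$, so $D(s_*)\le0$.

(d) Identify $\mathbb R^4$ with $\mathbb C^2$. Put
$$\Delta=\sqrt{\kappa^2+6\kappa+1},\qquad r=\frac{\kappa-1}\Delta,\qquad\cos\phi=\frac{\kappa+1}\Delta,\qquad\zeta_\pm=\pm re^{i\phi},$$
$$A=\operatorname{diag}\big(|1-\zeta_+|^2,|1-\zeta_-|^2\big)=\frac{4(\kappa+1)}{\Delta^2}\operatorname{diag}(1,\kappa).$$
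Define
$$g_k=(\zeta_+^k,\zeta_-^k),\qquad d_k=-\left(\frac{\zeta_+^k}{1-\bar\zeta_+},\frac{\zeta_-^k}{1-\bar\zeta_-}\right).$$
Then $g_{k+1}=g_k+Ad_k$, $d_k=-g_k+r^2d_{k-1}$ and $g_{k+1}^Tg_k=0$. Moreover, $(1-r^2)\Delta^2=8\kappa$ gives
$$\sum_\pm\operatorname{Re}\frac1{1-\bar\zeta_\pm}=1+\frac{1-r^2}2\sum_\pm\frac1{|1-\zeta_\pm|^2}=2.$$
Hence $g_k^Td_k=-\|g_k\|^2$ for every $k$, and (3) follows. Lemma 6 applies, and
$$R\ge r\ge\frac{\kappa-1}{\kappa+3}\ge\frac{\kappa-2}{\kappa+2}.\qquad ■$$

It remains to evaluate $E$ for the coefficient (6). Let $(r,s)$ solve (7), and put
$$x=\frac{1+s}{1-s},\qquad y=\frac{1-\tau+\tau s}{1-\tau-\tau s}.$$
Since $\varphi(s)\pm s=(1\pm s)(1-\tau\pm\tau s)$, we have
$$E=xy,\qquad\kappa=x^2y .$$
If $\tau<1/2$, then $y$ increases to $1/(1-2\tau)$ as $\kappa\to\infty$. If $\tau=1/2$, then $x=y$. If $\tau>1/2$, then $x\to1/(2\tau-1)$. Table I collects the results.

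TABLE I: Worst-case local complexity under exact line search. The symbol $\sim$ refers to $\kappa\to\infty$.

| Method | $E$ |
|---|---|
| Steepest descent | $=\kappa$ |
| FR, PRP and HuS, without periodic restarts | $\ge\kappa/2$ |
| SpMMSIS | $\ge\kappa/2$ |
| HMMSIS, any constant $\mu>0$ | $\ge\kappa/3$ |
| RMIL | $\ge\kappa/8$ |
| (5) with $\varphi\equiv\omega\in(0,1)$ | $\sim\kappa(1-\omega)/(1+\omega)$ |
| (6) with $1/2<\tau<1$ | $\sim(2\tau-1)\kappa$ |
| (6) with $\tau=1/2$ | $=\kappa^{2/3}$ |
| (6) with $0<\tau<1/2$ | $\sim\sqrt{\kappa/(1-2\tau)}$ |

In the last row, $E\le\sqrt{\kappa/(1-2\tau)}$ holds for every $\kappa$. Together with Theorem 4(c), this shows that the infimum of $E$ over regular formulas bounded above by FR is exactly $\sqrt\kappa$. At $\tau=0$ the coefficient becomes HuS, and the order jumps to at least $\kappa$.

## VI. Conclusion

Under exact line search, the equation $H(r,s)=\kappa$ bounds the rate on quadratics of every method whose coefficient lies between zero and FR. For the damped hybrid family it gives the exact rate on quadratics. It also lists all possible nonzero rates on $C^2$ functions at minimizers with positive definite Hessian.

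Among regular formulas, neither the estimate (24) nor agreement with FR on orthogonal gradients is compatible with worst-case local complexity of order $\sqrt\kappa$. The coefficient (6) with $0<\tau<1/2$ attains this order without knowledge of $\kappa$ or $n$.

The bounds for SpMMSIS, HMMSIS and RMIL concern worst cases, and individual runs may be faster. We have not determined their typical rates, and we have not treated Wolfe line searches.
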